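# Connected Components of the Solution Space of Large Committee Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the connected components of the set of weights with which a tree committee machine ($N$ weights, $K$ hidden units) reproduces $\alpha N$ Gaussian examples. When $N\to\infty$ and then $K\to\infty$, the logarithm of their number, divided by $N$, equals $\ln K-\ln\ln K+\frac1N\ln V_G+o(1)$ in probability, where $V_G$ is Gardner's volume. We prove this at every fixed $\alpha$ when the outputs come from a teacher. For random outputs we prove it at small $\alpha$, and at any $\alpha$ provided that $\frac1N\ln V_G$ stays bounded.

## I. Introduction

In refs. [1,2], which build on [3], Monasson and Zecchina cut Gardner's volume [4] into convex domains, one for each internal representation of the training set, and count these domains with replicas. The domains are introduced as building blocks of the connected components of the solution space. For the parity machine the two notions coincide. For the committee machine, as noted in [1], one component may contain several domains. How many components are there? To our knowledge this has not been asked. Cover's theorem [5] bounds the number of domains, and hence of components, by $(e\alpha K)^Ne^{o(N)}$. We know of no earlier result excluding that there is only one.

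We show that, for large $K$ and under the conditions stated in Sec. II, the entropy of the components is
$$
{\cal N}_C=\ln K-\ln\ln K+\frac1N\ln V_G+o(1).\tag{1}
$$
Internal representations thus give the correct leading term but overcount by a factor $(\ln K)^Ne^{O(N)}$. The same entropy (1) is already reached by the components that consist of a single domain. No replica calculation is used.

The mechanism is as follows. A hidden unit with $n=N/K$ weights is locked when it sits in a small simplex whose walls are patterns on which it votes correctly and which are won by a single vote. Winning by one vote has probability of order $K^{-1/2}$, but one such pattern can serve as a wall for many units. If all units take their walls from the same $s$ patterns, each has about $\binom sn2^{-n}$ simplices available, at a total price $K^{-s/2}$. The product $(es/2n)^NK^{-s/2}$ is largest at $s=2N/\ln K$, where it equals $(K/\ln K)^N$. This only estimates an average. Most of our work is to show that typical training sets attain it, with the quenched volume $V_G$ accounting for the other patterns.

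Earlier studies of connectivity mostly concern paths between solutions. These have been analyzed with replicas for the negative perceptron [6] and numerically for tree committee machines [7]. Sufficient conditions for connectivity, and disconnected examples, are known for networks with continuous activations [8]. The components of the invariant sets of gradient flow are counted in [9].

We borrow four ideas. Bounding components by critical points is classical [10]. The count of feasible bases in Sec. V is Clarkson's argument [11]. Lemma 2 is an estimate for one added constraint, of the kind developed for Ising perceptrons in [12]. Lemma 1 is an elementary relative of the measure decompositions of [13].

Sec. **II** defines the model and states the results. Sec. **III** studies the effect of adding patterns. The upper bound is derived in Sec. **IV**. Sec. **V** counts the small simplices, and Sec. **VI** assembles them into isolated domains, which gives the lower bound.

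## II. Domains and Components

Let $K$ be odd. The weights are $J=(J_1,\dots,J_K)\in\Omega=(S^{n-1})^K$, and vol is the uniform probability on $\Omega$. A pattern $\xi=(\xi_1,\dots,\xi_K)$ consists of $K$ *blocks* in $\mathbb R^n$. Unit $\ell$ casts the *vote* $\tau_\ell={\rm sign}(J_\ell\cdot\xi_\ell)$. The output is the sign of the *margin* $h(J,\xi)=\sum_\ell\tau_\ell$.

We draw $P=\lfloor\alpha N\rfloor$ independent standard Gaussian patterns (refs. [1,2] use binary ones). In the *storage problem* their outputs are independent fair signs. In the *generalization problem* they are the outputs of a teacher $J^*$ drawn from vol. We multiply each pattern by its output and count a vanishing field as the vote $-1$. The solution space is then the open set
$$
{\cal V}=\{J:\ h(J,\xi^\mu)>0\text{ for all }\mu\},\qquad V_G={\rm vol}({\cal V}).
$$
A *domain* is a non-empty subset of $\cal V$ obtained by prescribing a strict sign for every field $J_\ell\cdot\xi^\mu_\ell$. It is *isolated* if it is a whole component of $\cal V$. We write $e^{N{\cal N}_R}$, $e^{N{\cal N}_C}$ and $e^{N{\cal N}_I}$ for the numbers of domains, components and isolated domains. These are random, and ${\cal N}_I\le{\cal N}_C\le{\cal N}_R$.

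**Theorem.** *Fix $\alpha,C,\epsilon>0$ and consider either problem. For all large odd $K$, and then all large $n$, the following hold with probability at least $1-\epsilon$:*

(i) ${\cal N}_C\le\ln K-\ln\ln K+\max\{\frac1N\ln V_G,-C\}+\epsilon$;

(ii) *if $V_G\ge e^{-CN}$, then* ${\cal N}_I\ge\ln K-\ln\ln K+\frac1N\ln V_G-\epsilon$.

**Corollary.** *There is an absolute constant $\alpha_0>0$ with the following property. Consider the generalization problem at any fixed $\alpha>0$, or the storage problem at a fixed $\alpha\in(0,\alpha_0]$. As $N\to\infty$ and then $K\to\infty$, both ${\cal N}_C$ and ${\cal N}_I$ obey (1) in probability, and ${\cal N}_R-{\cal N}_C=\ln\ln K+O(1)$.*

From now on "whp" means with probability tending to one as $n\to\infty$ at fixed $K$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to the same limit. Named constants do not depend on $K$.

*Proof of the Corollary.* A teacher produces each of the $2^P$ output strings with probability equal to its volume. Hence $V_G\ge2^{-P}/N$ whp. For storage at $\alpha\le\alpha_0$, the bound $V_G\ge e^{-N}$ is proved after Lemma 3. In both cases the Theorem gives (1).

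Let $V_{\cal T}$ be the volumes of all the cells cut out by the patterns, and let $\theta$ be the angle between two uniform unit vectors. Then
$$
\mathbb E\sum_{\cal T}V_{\cal T}^2=\big[\mathbb E(1-\theta/\pi)^P\big]^K\le\Big[\sqrt n\int_0^\infty\theta^{n-2}e^{-P\theta/\pi}d\theta\Big]^K=\Big(\frac{\pi}{e\alpha K}\Big)^Ne^{o(N)}.
$$
By Cauchy–Schwarz there are at least $V_G^2/\sum V_{\cal T}^2$ domains. With Markov's inequality and Cover's bound, this shows that ${\cal N}_R-\ln K$ is whp bounded independently of $K$. ∎

To treat both problems together we condition on $J^*$, unless otherwise stated. Densities of patterns are taken relative to the standard Gaussian. With a teacher, the patterns are independent with density $2\cdot1\{h(J^*,\xi)>0\}$.

Suppose some blocks of a pattern have been revealed and $k$ remain. Let $p$ be the probability that a Gaussian completion gives $h(J^*,\xi)>0$. The remaining blocks have joint density at most $1/p$. Each has marginal density $1+\kappa\,{\rm sign}(J_\ell^*\cdot\xi_\ell)$, where $k\kappa$ is the mean of a sum of $k$ fair signs conditioned on an event of probability $p$. The revealed blocks have density $2p$. This and Cauchy–Schwarz give
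$$
\mathbb E\,(1/p)\le2,\qquad \kappa^2\le 1/(kp).\tag{2}
$$
For storage we set $p=1$ and $\kappa=0$.

## III. Cavity Analysis

We need to impose margins on a large, possibly discrete, set of weights without exhausting it. The first step is to split a measure into concentrated pieces.

**Lemma 1.** *Let $\pi$ be a probability on the sphere $|J|^2=m$ of a Euclidean space. Then $\pi\ge\sum_jw_j\pi_j$ for finitely many probabilities $\pi_j$, with $w_j\ge\frac12e^{-mn}$ and $\sum_jw_j\ge\frac12$. If $c$ is the mean of $\pi_j$, then*
$$
\pi_j\big(|e\cdot(J-c)|\ge r\big)\le2e^{-nr^2}\qquad\text{for all unit vectors }e\text{ and all }r>0.\tag{3}
$$

*Proof.* Let $\pi'$ be the part of $\pi$ not yet used, and suppose its mass is at least $\frac12$. Choose $c$ maximizing $w(c)=\int e^{-n|J-c|^2}d\pi'$. Then $w(c)\ge w(0)\ge\frac12e^{-mn}$. Remove the piece $w(c)\pi_j=e^{-n|J-c|^2}\pi'$.

The inequality $w(c+v)\le w(c)$ reads $\int e^{2nv\cdot(J-c)}d\pi_j\le e^{n|v|^2}$. It shows that $c$ is the mean, and Chernoff's bound gives (3). Repeat until half the mass is used. ∎

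Now consider a group of $m$ units, with $h$ the sum of their votes. Let $0<\rho\le\rho_0=e^{-100}$.

- A probability $\nu$ on $S^{n-1}$ is *$\rho$-regular* if every ball of radius $2\rho$ has mass at most $\rho^{n/3}$. The uniform measure is $\rho$-regular.
- A probability $\pi$ on $(S^{n-1})^m$ is *$\rho$-spread* if $\pi\le\rho^{-mn/100}\bigotimes_\ell\nu_\ell$ for some $\rho$-regular $\nu_\ell$.
- A pattern is *clear* of $J$ if $|J_\ell\cdot\xi_\ell|>e^{-\sqrt n}|\xi_\ell|$ for all $\ell$.
- $E_t(\xi)$ is the set of $J$ such that $h(J,\xi)=t$ and $\xi$ is clear of $J$. Also $E_+=\bigcup_{t>0}E_t$.
- An integer $t$ is *admissible* if it has the parity of $m$ and $|t|\le\max(1,m/2)$.

**Lemma 2.** *There is $L=L(\rho)\ge1$ such that the following holds for every $m$, every $n\ge n_0(m,\rho)$ and every $\rho$-spread $\pi$. For a standard Gaussian pattern $\xi$ there is a variable $U=U(\pi,\xi)\in[1,\infty]$ such that*
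$$
\pi(E_t(\xi))\ge m^{-1/2}e^{-L(U+t^2/m)}\qquad\text{for all admissible }t,\tag{4}
$$
*and $\mathbb P(U>u)\le16e^{-u}$ for $1\le u\le3\ln n$. For odd $m$ we also have $\pi(E_+(\xi))\ge e^{-LU}$.*

*Proof.* Take a piece $\pi_j$ from Lemma 1. Write its mean as $c_\ell=a_\ell e_\ell$, with $a_\ell\in[0,1]$ and $|e_\ell|=1$. By (3), the set $G$ on which $|e_\ell\cdot J_\ell-a_\ell|\le n^{-1/3}$ for all $\ell$ has mass $1-o(1)$.

Call a unit *frozen* if $1-a_\ell^2<\rho^2$, and *free* otherwise. On $G$, a frozen unit satisfies $|J_\ell-c_\ell|\le2\rho$. If $f$ units are frozen, then
$$
\tfrac12\le2e^{mn}\rho^{-mn/100}\rho^{fn/3},
$$
so $f<m/10$.

*The free votes factorize.* Condition on the frozen blocks of $\xi$, and on $x_\ell=e_\ell\cdot\xi_\ell$ for the free units. Outside an event of probability $O(n^{-4})$, all $|x_\ell|\le\ln n$. Put $y_\ell=a_\ell x_\ell/\sqrt{1-a_\ell^2}$. For a vector $\tau$ of free votes put $p_\tau=\prod\Phi(\tau_\ell y_\ell)$, where $\Phi$ is the Gaussian distribution function. Thus $p_\tau\ge e^{-O(\ln^2n)}$.

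Let $G_b\subset G$ be the set on which the frozen votes sum to $b$. We claim that, outside an event of probability $O(n^{-4})$,
$$
\big|\pi_j(G_b,\ \text{free votes}=\tau)-\pi_j(G_b)\,p_\tau\big|\le n^{-1/8}p_\tau\qquad\text{for all }b,\tau.\tag{5}
$$

For $J\in G$, let $\hat w_\ell$ be the normalized projection of $J_\ell$ on $e_\ell^\perp$. A free vote equals ${\rm sign}(y_\ell(J)+\hat w_\ell\cdot\xi_\ell)$, with $y_\ell(J)=y_\ell+O(n^{-1/3}\ln n)$. Write the $k$-th moment of the difference in (5), with $k=280$, as an integral over replicas $J^1,\dots,J^k\in G_b$. By (3), all overlaps $|\hat w_\ell^i\cdot\hat w_\ell^{i'}|$ with $i\ne i'$ are at most $2n^{-1/3}/\rho$, except on a set of replicas of mass $O(e^{-n^{1/3}})$.

For the remaining replicas set $\theta=2kn^{-1/3}/\rho$. By diagonal dominance, the variables $\hat w^i_\ell\cdot\xi_\ell$ have the joint law of $\sqrt{1-\theta}\,z^i_\ell+\sqrt\theta\,\tilde z^i_\ell$. Here all variables are standard Gaussian, and the $z^i_\ell$ are independent of each other and of $\tilde z$. Integrating over $z$ replaces the indicator of each replica by
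$$
\prod_\ell\Phi\Big(\tau_\ell\,\frac{y_\ell(J^i)+\sqrt\theta\,\tilde z_\ell^i}{\sqrt{1-\theta}}\Big).
$$
Since $|(\ln\Phi)'(y)|\le1+|y|$, this equals $p_\tau(1+O(n^{-1/7}))$ when all $|\tilde z^i_\ell|\le\ln^2n$. Both exceptional events have probability $o((p_\tau/n)^k)$. The moment is therefore $O(n^{-k/7}p_\tau^k)$, and Markov's inequality gives (5).

*The margin.* By (5) we may compute, at the cost of a factor 2, in the following experiment. The frozen votes are those of a sample $J$ from $\pi_j$, and a set of $J$ of mass $o(1)$ is discarded. Each free vote is, independently, a fair coin with probability $2\Phi(-|y_\ell|)$, and equals ${\rm sign}\,x_\ell$ otherwise.

Let $D$ be the number of fair coins and $Y$ the sum of the other votes. After averaging over $\xi$, the variable $D$ is a sum of at least $0.9m$ independent indicators, with means bounded below in terms of $\rho$. Given the positions of the coins, $Y$ is a sum of at most $m$ independent fair signs. Hence, for some $c_1=c_1(\rho)\in(0,1)$,
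$$
\mathbb P(D<c_1m)\le e^{-c_1m},\qquad\mathbb P(|Y|>\sqrt{2um})\le2e^{-u}.
$$

First consider the $t$ with $|t|+\sqrt{2um}\le c_1m$. These exist only if $u\le c_1m$. Outside a set of $\xi$ of probability $6e^{-u}$, the experiment gives $D\ge c_1m$ and $|Y|\le\sqrt{2um}$ with probability at least $\frac12$. A sum of $D$ fair signs takes each possible value $r$ with probability at least $(2D)^{-1/2}e^{-r^2/D}$. Taking $r=t-Y$ bounds $\pi_j(h=t)$ below as in (4), with $u$ in place of $U$.

For the other admissible $t$, the number $m$ is at most a constant times $u+t^2/m$. Whatever the frozen votes are, some $\tau$ gives the margin $t$. Moreover $-\ln p_\tau$ is at most a constant times $m+\sum x_\ell^2$, and $\sum x_\ell^2\le2m+3u$ outside an event of probability $e^{-u}$. The same bound follows.

Thus each piece fails with probability at most $7e^{-u}+O(n^{-4})$. By Markov's inequality, outside an event of twice this probability, the successful pieces have total weight at least $\frac14$. The $J$ of which $\xi$ is not clear have mean mass $e^{-\sqrt n+O(\ln n)}$, whereas our lower bound is $n^{-O(1)}$. They can therefore be removed.

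Define $U$ as the least $u\ge1$ for which (4) holds. The bound on $E_+$ follows by summing over odd $t\in[1,\sqrt m]$ and enlarging $L$. ∎

**Lemma 3.** *Let $\xi^1,\dots,\xi^s$ be independent, with densities at most $1/p_\mu$. Let $t_1,\dots,t_s$ be admissible, and put*
$$
\Gamma=\frac s2\ln m+L\sum_\mu\Big(\frac7{p_\mu}+\frac{t_\mu^2}m\Big)+n^{3/4}.
$$
*Suppose that the probability $\pi$ satisfies $\pi\le e^{-\Gamma}\rho^{-mn/100}\bigotimes\nu_\ell$, with $\rho$-regular $\nu_\ell$. Then $\pi\big(\bigcap_\mu E_{t_\mu}(\xi^\mu)\big)\ge e^{-\Gamma}$ whp, uniformly in these data for fixed $m$ and $\rho$. For odd $m$ the same holds for $E_+$, with $\Gamma=7L\sum1/p_\mu+n^{3/4}$.*

*Proof.* Condition $\pi$ on the constraints one at a time. Let $U_\mu$ be the variable of Lemma 2 at step $\mu$ if the current measure is $\rho$-spread, and $0$ otherwise. The hypothesis implies $\sum1/p_\mu=O(n)$, so whp no $U_\mu$ exceeds $3\ln n$.

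The conditional mean of $U_\mu1\{U_\mu\le3\ln n\}$ is at most $7/p_\mu$. By Azuma's inequality, $\sum U_\mu\le\sum7/p_\mu+n^{2/3}$ whp. On these events, induction with (4) shows that the surviving mass never drops below $e^{-\Gamma}$, and that the measure remains spread. ∎

Apply the second statement with $\pi={\rm vol}$ and $\rho=\rho_0$. In the storage problem it gives $V_G\ge e^{-N}$ whp for $\alpha\le\alpha_0=1/(8L(\rho_0))$, as used in the Corollary.

The last lemma of this section shows that a slight change of all the constraints costs little volume, uniformly in $K$.

**Lemma 4.** *Fix $\alpha,C>0$ and $\epsilon\in(0,1)$, and put $\rho=e^{-100(2C+1)}$. There is $\delta_0>0$ such that the following holds for all odd $K$. Let $\Pi$ be a measure of mass at most one on pairs $(J,J')\in\Omega^2$. Assume its second marginal is at most $e^{CN}\bigotimes\nu_\ell$, with $\rho$-regular $\nu_\ell$. Let $w(J,\xi)\in[0,1]$ satisfy, for Gaussian $\xi$ and $\Pi$-almost every pair,*
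$$
\mathbb E\big(w(J,\xi)-1\{J'\in E_+(\xi)\}\big)_+\le\delta_0 .
$$
*For at most $\alpha N$ independent patterns of density at most 2, put*
$$
Z=\int\prod_\mu w(J,\xi^\mu)\,d\Pi,\qquad Z'=\Pi\Big(J'\in\bigcap_\mu E_+(\xi^\mu)\Big).
$$
*Then $\mathbb P(Z\ge e^{-CN},\ Z'<e^{-\epsilon N}Z)\le\epsilon+o(1)$.*

*Proof.* Replace the factors $w$ by the indicators one at a time, obtaining $Z=Z_0,Z_1,\dots$ and finally $Z'$. At step $\mu$, let $\Pi_\mu$ be $\Pi$ weighted by all current factors except the $\mu$-th, and normalized. It is independent of $\xi^\mu$, and its normalizing constant is at least $Z_{\mu-1}$.

Call the step regular if this constant is at least $e^{-(C+1)N}$. At a regular step the second marginal of $\Pi_\mu$ is $\rho$-spread, so Lemma 2 gives
$$
\ln(Z_{\mu-1}/Z_\mu)\le\ln\big(1+d_\mu e^{LU_\mu}\big).
$$
Here $d_\mu\in[0,1]$ is the $\Pi_\mu$-average of the positive part in the hypothesis, so its conditional mean is at most $2\delta_0$.

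Whp no regular step has $U_\mu>3\ln n$. Restricted to $U_\mu\le3\ln n$, the right-hand side has mean at most
$$
2\delta_0e^{Lu}+\mathbb E\big[(1+LU_\mu)\,1\{u<U_\mu\le3\ln n\}\big]
$$
for any $u\ge1$. Choose $u$ large, and then $\delta_0$ small, so that this is at most $\epsilon^2/\alpha$. By Markov's inequality, these non-negative bounds sum over the regular steps to at most $\epsilon N$, with probability at least $1-\epsilon-o(1)$. If also $Z\ge e^{-CN}$, induction shows that every step is regular. ∎

## IV. Analysis of ${\cal N}_C$ in the $K\gg1$ Limit

We prove part (i). Draw independent Gaussian vectors $g_\ell$ and put $\Psi(J)=\sum g_\ell\cdot J_\ell$. For each component of $\cal V$, choose a point $J$ minimizing $\Psi$ on its closure. Let $I_\ell=\{\mu:J_\ell\cdot\xi_\ell^\mu=0\}$ and $S=\bigcup_\ell I_\ell$.

Almost surely $|I_\ell|<n$ and the corresponding blocks are linearly independent. The vanishing fields are therefore part of a system of local coordinates at $J$. Raising any of these coordinates preserves membership of $\cal V$. So the intersection of $\cal V$ with a small coordinate cube is connected and contains the positive orthant. It follows that $J$ lies in the closure of only one component, and that it is a local minimum of $\Psi$ on $\overline{\cal V}$.

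Minimality on the positive orthant gives
$$
g_\ell=\sum_{\mu\in I_\ell}\lambda_{\ell\mu}\xi_\ell^\mu+\lambda_{\ell0}J_\ell,\qquad\lambda_{\ell\mu}\ge0 .
$$
Almost surely no coefficient vanishes. Thus $J_\ell$ is, up to sign, the normalized projection of $g_\ell$ orthogonally to the blocks indexed by $I_\ell$. Moreover, each pattern of $S$ has margin exactly 1 when its vanishing fields are counted as positive. Otherwise one of these fields could be made negative within $\overline{\cal V}$, which would lower $\Psi$.

Fix the sets $I_\ell$ and one of the $2^K$ candidate points, and first suppose that the patterns of $S$ are Gaussian.

- Reversing a block $\xi_\ell^\mu$ with $\mu\in I_\ell$ reverses $\lambda_{\ell\mu}$ and leaves the candidate unchanged. So all multipliers are positive with probability $2^{-\sum|I_\ell|}$.
- Given this event, the candidate is uniform on $\Omega$, by rotation invariance.
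- A pattern of margin 1 has at most $(K+1)/2$ vanishing fields. Its other votes are fair and independent, so its margin is 1 with probability at most $\sqrt{2/K}$.

A teacher multiplies probabilities by at most $2^{|S|}$. Let $M_S$ count the chosen minima with a given $S$, and let $V_S$ be the volume of solutions when the patterns of $S$ are dropped. For $0<z\le1$,
$$
\mathbb E[M_S\mid\xi^\mu,\ \mu\notin S]\le V_S\Big(\frac8K\Big)^{|S|/2}\Big[2\sum_{i<n}\binom{|S|}i2^{-i}\Big]^K\le V_S\,2^Kz^{-N}\delta^{2|S|},
$$
where $\delta^2=\sqrt{8/K}\,e^{Kz/2}$. Take $z=e^{-\epsilon}(\ln K)/K$, so that $\delta\to0$ as $K\to\infty$. Almost surely $M_S=0$ when $V_S=0$. By Markov's inequality, whp
$$
\sum_{S:V_S>0}\frac{M_S}{\delta^{|S|}V_S}\le n\,2^Kz^{-N}(1+\delta)^P.
$$

Let $w(J,\xi)$ equal 1 if $h>0$ and $\delta$ otherwise, and put $Z=\int\prod_\mu w(J,\xi^\mu)\,d{\rm vol}$. Then $\delta^{|S|}V_S\le Z$ for every $S$. Hence, whp,
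$$
e^{N{\cal N}_C}\le n\,2^K\Big(\frac{e^\epsilon K}{\ln K}\Big)^N(1+\delta)^PZ .
$$
For large $K$, Lemma 4 applies with $J'=J$ distributed as vol. It gives $Z\le\max(e^{\epsilon N}V_G,e^{-CN})$ with probability at least $1-\epsilon-o(1)$. Since $\epsilon$ is arbitrary, (i) follows.

## V. Analysis of the Traps

Consider one hidden unit and a *pool* of $M=\gamma n$ of its blocks, which form the rows of a matrix $X$. For a set $I$ of $n$ rows, let $s_I$ be the least singular value of $X_I$, with unit singular vectors satisfying $X_Iv_I=s_Iu_I$. Let $\Delta_I=\{J\in S^{n-1}:X_IJ>0\}$.

We call $I$ a *trap*, with *centre* $v_I$, if three conditions hold:

- $u_I$ can be, and is, chosen with positive entries, so that $v_I\in\Delta_I$;
- the simplex $\overline\Delta_I$ lies within distance $e^{-\sqrt n}$ of $v_I$;
- no other hyperplane of the pool meets $\overline\Delta_I$.

Let $\tau_I\in\{\pm1\}^M$ be the votes of $v_I$. Let ${\rm cap}(r)$ be the volume of a cap of chordal radius $r$ in $S^{n-1}$. Put
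$$
T_M=\binom Mn2^{-n},\qquad\text{so that}\qquad\Big|\frac1n\ln T_M-\ln\frac{e\gamma}2\Big|\le\frac1\gamma+o(1).\tag{6}
$$

**Lemma 5.** *Given $\eta,\rho\in(0,1)$, there are $\gamma_0,\kappa_0>0$ with the following property. Let $\gamma_0\le\gamma\le K$. Let the rows be independent, with densities $1+\kappa_\mu\,{\rm sign}(e\cdot\xi)$, where $e$ is a unit vector and $\sum\kappa_\mu^2\le\kappa_0n$. Fix $f\in\mathbb R^M$. Then whp, uniformly in these data:*

(a) *for all $r\ge\rho$, at most $e^{\eta n}T_M^2\,{\rm cap}(r)$ ordered pairs of traps have $|v_I-v_{I'}|\le r$;*

(b) *at least $e^{-\eta n}T_M$ traps satisfy $f\cdot\tau_I\le\eta\sqrt n\,|f|$.*

*Proof.* Take $\zeta>0$ below a small absolute constant, with $\zeta\le\eta^2/100$ and $\zeta\ln(4/\rho)\le\eta/2$. Put $\kappa_0=\zeta/8$, and take $\gamma_0$ large afterwards.

The joint density of the rows has second moment at most $e^{\kappa_0n}$. By Cauchy–Schwarz, events of Gaussian probability at most $e^{-\zeta n/4}$ remain exponentially unlikely. In particular, any count is at most $e^{\zeta n/4}$ times its Gaussian mean, except with exponentially small probability. All means below are Gaussian ones. We also use that two uniform $n$-sets share more than $\zeta n$ rows with probability at most $2^n\gamma^{-\zeta n}$.

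(a) For large $\gamma$, the pairs sharing more than $\zeta n$ rows number fewer than $T_M^2\,{\rm cap}(\rho)$. Suppose that $I$ and $I'$ share $k\le\zeta n$ rows. Given the rows up to sign, both $u_I$ and $u_{I'}$ are one-signed with probability at most $2^{2-2n+k}$.

A trap has a vertex orthogonal to the shared rows, so its centre is within $e^{-\sqrt n}$ of their orthogonal complement. Given the shared rows, the projections of the lines $\mathbb Rv_I$ and $\mathbb Rv_{I'}$ on this complement are independent and isotropic. These lines do not depend on the signs of the rows. Comparing caps in dimensions $n-k$ and $n$, we find that the pair is counted with probability at most
$$
4^{-n}(4/\rho)^k\,{\rm cap}(r)\,e^{o(n)}.
$$
Summing over pairs, and using a grid of mesh $1/n$ in $r$, proves (a).

(b) Choose the last coordinate axis orthogonal to $e$ and write $X=(X',x)$. The last column $x$ is standard Gaussian and independent of $X'$. Put $d=n-1$.

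*Many positive dependencies.* The rows of $X'$ cut $\mathbb R^d$ into at most $2(e\gamma)^n$ cells. Randomize their signs and apply Hoeffding's inequality to each cell. Outside an event of Gaussian probability $e^{-n}$, every open half-space through the origin then contains at least
$$
D=\big\lfloor M/2-n-2\sqrt{Mn\ln\gamma}\big\rfloor
$$
rows.

Consider writing the negative of the first row of $X'$ as a non-negative combination of the other $M'=M-1$ rows, with least sum of coefficients. This linear program remains feasible after any $j\le D-2$ of those rows are deleted. By general position it has a unique optimal basis, made of $d$ rows. A feasible basis is optimal exactly when none of its rows is deleted and all rows of negative reduced cost are deleted. If $H_k$ feasible bases have $k$ rows of negative reduced cost, then
$$
\binom{M'}j=\sum_{k\le j}H_k\binom{M'-d-k}{j-k},\qquad0\le j\le D-2 .
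$$
By Vandermonde's identity, this triangular system has the solution $H_k=\binom{d+k-1}k$. For large $\gamma$ we get $H_{D-2}\ge e^{-\zeta n/4}T_M$. Adjoining the first row to each basis gives that many $n$-sets $I$, each with a positive unit vector $\lambda_I$ such that $(X'_I)^{\top}\lambda_I=0$.

*Removing degenerate sets.* For a fixed $I$, the null vector of $(X_I')^\top$ is uniform on the sphere. It is one-signed with probability $2^{1-n}$, independently of the moduli of its entries and of the singular values. Each of the following has probability at most $n^{O(1)}e^{-\zeta n}$:

- some entry has modulus below $e^{-\zeta n}$;
- the least singular value of $X'_I$ is below $e^{-\zeta n}$;
- some set of at most $\zeta n$ entries carries more than $\frac14$ of the squared norm.

For the second we use the elementary bound $\mathbb P(s_I\le t)\le n^2t$ and interlacing. Discarding these sets leaves whp a family $\cal I$, determined by $X'$, with $|{\cal I}|\ge\frac12e^{-\zeta n/4}T_M$. Regard the $\lambda_I$ as vectors of $\mathbb R^M$. For large $\gamma$, all but a fraction $e^{-10n}$ of the pairs in $\cal I$ share at most $\zeta n$ rows, and so satisfy $0\le\lambda_I\cdot\lambda_{I'}\le\frac14$.

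*The last column.* Put $\omega=e^{-4\zeta n}$. Apply Lemma 1, with $m=1$, to the uniform measure on the $\lambda_I$. Within a piece, the exceptional pairs have mass at most $e^{-7n}$, so its mean $c$ satisfies $|c|^2\le\frac14+o(1)$.

Condition on the component $x_0$ of $x$ along $c$ (along any fixed direction if $c=0$). By (3), after removing mass $o(1)$, the Gaussian variables $x\cdot\lambda_I$ have mean $(|c|+o(1))x_0$ and variance $1-|c|^2+o(1)$. Their correlations are $o(1)$ except on pairs of mass $o(1)$. They have modulus at most $\frac12$ except on pairs of mass $e^{-7n}=o(\omega^2)$.

For bounded $x_0$, the mass of $\{|x\cdot\lambda_I|\le\omega\}$ therefore has mean of order $\omega$ and variance $o(\omega^2)$. Apply Chebyshev's inequality within each piece and Markov's inequality over the pieces. Whp at least $\omega|{\cal I}|/n$ sets of $\cal I$ satisfy $|X_I^\top\lambda_I|\le\omega$.

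*These simplices are small.* For such an $I$ we have $s_I\le\omega$, while the next singular value is at least $e^{-\zeta n}$ by interlacing. Hence $|u_I-\lambda_I|\le2e^{-3\zeta n}$, and all entries of $u_I$ exceed $\frac12e^{-\zeta n}$.

If $J\in\overline\Delta_I$, then $X_IJ\ge0$ and $u_I\cdot X_IJ=s_I\,v_I\cdot J\le\omega$. This gives $v_I\cdot J>0$ and $|X_IJ|\le2e^{-3\zeta n}$. Therefore $|J-v_I|\le4e^{-2\zeta n}$.

*Two more removals.* Consider the sets with $u_I$ positive, $s_I\le\omega$, and another hyperplane within $4e^{-2\zeta n}$ of $v_I$. Their mean number is at most $n^{O(1)}\omega e^{-2\zeta n}T_M$.

Next consider the sets with $u_I$ positive and $f\cdot\tau_I>\eta\sqrt n|f|$. The votes equal $+1$ on $I$ and are independent fair signs elsewhere. At the cost of a factor $M+1$, replace a uniform $I$ by a set containing each row independently with probability $1/\gamma$. The votes then become independent with mean $1/\gamma$, so $\mathbb E\,f\cdot\tau\le\sqrt{n/\gamma}\,|f|$. By Hoeffding's inequality, the mean number of these sets is at most $2(M+1)e^{-\eta^2n/8}T_M$.

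Both numbers, multiplied by $e^{\zeta n/4}$, are negligible compared with $\omega|{\cal I}|/n$. The sets that remain prove (b). ∎

Two consequences will be used. Taking $r=2$ in (a) shows that there are at most $e^{\eta n}T_M$ traps. Also, the uniform measure $\nu$ on the centres of any family of at least $e^{-\eta n}T_M$ traps satisfies
$$
\nu\otimes\nu\,(|v-v'|\le r)\le e^{3\eta n}\,{\rm cap}(r),\qquad r\ge\rho.\tag{7}
$$
Since ${\rm cap}(r)\le r^{n-1}$, this measure is $\rho'$-regular for every $\rho'\in[\rho,\rho_0]$.

We next show that many choices of traps keep all margins on their own pool moderate.

**Lemma 6.** *Fix $\beta,\eta\in(0,1)$ and let $K$ be large. Let $G$ be a group that omits at least $\beta K/2$ units. Take a pool of $M$ patterns, with $\beta N/(2\ln K)\le M\le2N/\ln K$. For $\ell\in G$ let $\nu_\ell$ be uniform on the centres of the traps of unit $\ell$. Let $h^G\in\mathbb Z^M$ be the vector of summed votes of $G$. Then whp*
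$$
\Big(\bigotimes_{\ell\in G}\nu_\ell\Big)\Big(\max_\mu|h^G_\mu|\le\eta K,\ \ |h^G|^2\le\eta KN\Big)\ge e^{-\eta N}.
$$

*Proof.* Let $\eta_1>0$ be small in terms of $\eta$. Reveal the blocks unit by unit, choosing a trap each time. By (2) and the law of large numbers, whp $\sum_\mu\kappa_\mu^2\le6M/(\beta K)\le\kappa_0n$ at every step. So Lemma 5, with parameters $\eta_1$ and $\rho_0$, applies conditionally on the past.

Let $f$ be the vector of votes summed so far, and let $F=\{\mu:|f_\mu|>\eta K-1\}$. Choose the next trap uniformly among those that vote $-{\rm sign}f_\mu$ on $F$ and satisfy $f\cdot\tau_I\le\eta_1\sqrt n|f|$. This keeps $\max|f_\mu|\le\eta K$.

Each step increases $|f|^2$ by at most $M+2\eta_1\sqrt n|f|$. By induction, $|f|\le\sqrt{kM}+k\eta_1\sqrt n$ after $k$ steps. For large $K$ it follows that
$$
|f|^2\le4\eta_1^2KN,\qquad|F|\le16(\eta_1/\eta)^2n .
$$

To count the allowed traps, apply Lemma 5 to the pool without $F$. It gives at least $e^{-\eta_1n}T_{M-|F|}\ge e^{-2\eta_1n}T_M$ traps with $\sum_{\mu\notin F}f_\mu\tau_I^\mu\le\eta_1\sqrt n|f|$. The uniform measure on their centres is $\rho_0$-regular and independent of the rows in $F$.

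Lemma 3, with $m=1$ and $p_\mu=\frac12$, now imposes the required votes on $F$, with those rows clear. It retains a fraction at least $e^{-15L|F|-n^{3/4}}$. The survivors are allowed traps of the full pool. For small $\eta_1$, the allowed traps thus have $\nu_\ell$-mass at least $e^{-\eta n/2}$ whp.

Stop the procedure if this bound ever fails. Whp over the patterns, the procedure runs to completion with probability at least $\frac12$. Each complete outcome has probability at most $e^{\eta N/2}$ times its mass under $\bigotimes\nu_\ell$. This proves the lemma. ∎

## VI. Analysis of ${\cal N}_I$ in the $K\gg1$ Limit

We prove part (ii). The walls of the traps must have margin exactly 1. Lemma 3 cannot impose this on the blocks that define the traps, because the traps depend on them. We therefore use two groups of units, each of which sets the margins on the walls of the other.

Assume $C\ge1$ and $\epsilon<1$. Let $\rho_1$ and $\delta_0$ be given by Lemma 4 with $C+1$ in place of $C$. Choose $\beta\in(0,\frac1{10})$ such that
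$$
20\beta^{1/6}\le\delta_0,\qquad7\beta+\beta\ln(2/\beta)\le\epsilon .
$$
Put $\rho_2=e^{-400/\beta}$, $L=L(\rho_2)$ and $\eta=\beta^2/(10L)$. Then take $K$ large.

Split the units into a group $B$ of size $m=\lfloor\beta K\rfloor$ and its complement $A$. Give them disjoint pools of patterns, of sizes
$$
|S_A|=\lfloor2N/\ln K\rfloor,\qquad|S_B|=\lfloor\beta N/\ln K\rfloor .
$$
Call the other patterns *ordinary*. Let $\nu_\ell$ be uniform on the centres of the traps of unit $\ell$ in its own pool, and let $\nu_A,\nu_B$ be the product measures. By Lemma 5, whp each $\nu_\ell$ has at least $e^{-\eta n}T_M$ atoms, with $M$ the size of its pool, and satisfies (7) for $r\ge\min(\rho_1,\rho_2)$.

### Exact margins on the pools

First reveal the $A$-blocks of $S_A$ and the $B$-blocks of $S_B$. Let $W_A$ and $W_B$ be the sets described in Lemma 6. The vector $h^B$ takes at most $(m+1)^{|S_B|}\le e^{\beta N}$ values on $S_B$. We may thus shrink $W_B$ so that this vector is constant on it, while $\nu_B(W_B)\ge e^{-2\beta N}$. By (2), whp the average of $1/p_\mu$ over each pool is at most 3.

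Next reveal the $B$-blocks of $S_A$. For a fixed $a\in W_A$, the targets $t_\mu=1-h^A_\mu(a)$ are admissible for $B$, and $\sum t_\mu^2/m\le3\eta N/\beta$. Apply Lemma 3, with $\rho_2$, to $\nu_B$ conditioned on $W_B$. Here $\Gamma\le(1+\beta)N$, and the hypothesis holds because $(1+3\beta)N\le4mn/\beta$.

So whp the set $W_B(a)$ of those $b\in W_B$ that meet all the targets, with the patterns clear, has $\nu_B$-mass at least $e^{-(1+3\beta)N}$. By Markov's inequality, whp this is true for at least half of $W_A$. Keep only those $a$.

Finally reveal the $A$-blocks of $S_B$ and impose on $a$ the targets $1-h^B_\mu$. These do not depend on the choice of $b\in W_B$. Lemma 3 applies with $\Gamma\le\beta N$. It leaves whp a set $W_A'$ with $\nu_A(W_A')\ge e^{-2\beta N}$.

Let $Q$ be the law of $J'=(a,b)$, where $a$ is uniform in $W_A'$ and $b$ is uniform in $W_B(a)$. Its marginal on $A$ is at most $e^{2\beta N}\nu_A$, and
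$$
Q\le e^{(1+5\beta)N}\nu_A\otimes\nu_B .
$$
By (6), the measure $\nu_A\otimes\nu_B$ is uniform on at least $(eK/\ln K)^Ne^{-(2\beta+\beta\ln(2/\beta))N}$ points. Hence
$$
Q(\{J'\})\le e^{\epsilon N}(\ln K/K)^N\qquad\text{for every }J'.\tag{8}
$$

Suppose that an atom $J'$ of $Q$ lies in $E_+(\xi^\mu)$ for every ordinary pattern. No hyperplane other than their walls meets its $K$ closed simplices, so the product of the open simplices is a domain. At a boundary point of this product, some wall loses a positive vote and no pattern gains one. That wall had margin 1, so the point lies outside $\cal V$. The domain is therefore isolated. Distinct atoms give distinct domains, since a simplex determines its walls.

### The atoms are evenly distributed

For $\ell\in A$, move a sample of $\nu_\ell$ to a uniform point of the cap of radius $\beta$ around it. Let $\varphi_\ell$ be the resulting density. Then $\int\varphi_\ell^2$ is the $\nu_\ell\otimes\nu_\ell$-mean of $k(|v-v'|)$, where $k$ is the volume of the intersection of the two caps divided by ${\rm cap}(\beta)^2$.

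The function $k$ is non-increasing. It has mean 1 for uniform pairs, and $k(0)=1/{\rm cap}(\beta)$. By (7), the distribution function of $|v-v'|$ is at most $e^{3\eta n}({\rm cap}(r)+{\rm cap}(\beta))$ for all $r$. Hence $\int\varphi_\ell^2\le2e^{3\eta n}$.

Use the metric $d(J,J')^2=K^{-1}\sum|J_\ell-J_\ell'|^2$. Let $E$ be a set of atoms with $Q(E)\ge e^{-\beta N}$. Its projection on $A$ has $\nu_A$-mass at least $e^{-3\beta N}$. Let $E'$ be the set of $J$ for which some $J'\in E$ has $|J_\ell-J'_\ell|\le\beta$ for all $\ell\in A$. By Cauchy–Schwarz,
$$
{\rm vol}(E')\ge e^{-6\beta N}(2e^{3\eta n})^{-K}\ge e^{-7\beta N}.
$$
Every point of $E'$ is within distance $3\sqrt\beta$ of $E$.

We now use two standard results.

- Concentration on products of spheres [14]: a function on $\Omega$ that is 1-Lipschitz for $d$ deviates from its mean by $r$ or more on a volume at most $2e^{-K(n-2)r^2/2}$.
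- Strassen's theorem [15]: if $Q(E)\le{\rm vol}\{d(\cdot,E)\le r\}+\delta$ for all closed $E$, then vol and $Q$ have a coupling under which $d>r$ has probability at most $\delta$.

By the first, $d(\cdot,E')$ has mean at most $4\sqrt\beta$. Consequently ${\rm vol}\{d(\cdot,E)\le9\sqrt\beta\}\ge1-e^{-\beta N}$. The second therefore applies with $r=9\sqrt\beta$ and $\delta=e^{-\beta N}$.

Let $\Pi$ be the resulting coupling, restricted to $d(J,J')\le9\sqrt\beta$. Its second marginal is at most $Q$. Its first marginal is $(1-\psi)\,{\rm vol}$, where $0\le\psi\le1$ and $\int\psi\,d{\rm vol}\le e^{-\beta N}$. All these objects are functions of the pool patterns alone. Set $\psi=0$ if the construction fails.

### The ordinary patterns

Let ${\cal V}_O\supset{\cal V}$ be the solution space of the ordinary patterns. When it is non-empty, draw $J$ uniformly from it. After averaging over $J^*$, this point is uniform on $\Omega$, by rotation invariance. Given $J$, $J^*$ and the ordinary patterns, the pool patterns have density at most $2^{|S_A|+|S_B|}$. Therefore
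$$
\mathbb E\big[\psi(J);\ {\cal V}_O\ne\emptyset\big]\le2^{|S_A|+|S_B|}e^{-\beta N}\longrightarrow0 .
$$
It follows that whp
$$
Z:=\Pi(J\in{\cal V}_O)\ge\tfrac12{\rm vol}({\cal V}_O)\ge\tfrac12V_G.\tag{9}
$$

Let $d(J,J')\le9\sqrt\beta$, and let $\theta_\ell$ be the angle between $J_\ell$ and $J'_\ell$. For a Gaussian pattern, the two margins satisfy
$$
\mathbb E(h-h')^2=\frac4\pi\sum_\ell\theta_\ell\le18\sqrt\beta\,K .
$$
They can differ in sign only if $|h|\le\beta^{1/6}\sqrt K$ or $|h-h'|>\beta^{1/6}\sqrt K$. Thus, for large $K$ and $n$,
$$
\mathbb P\big(h(J,\xi)>0,\ J'\notin E_+(\xi)\big)\le20\beta^{1/6}\le\delta_0 .
$$

Conditionally on the pools, Lemma 4 now applies to the ordinary patterns, with $w=1\{h>0\}$. Combine it with (9). Outside an event of probability $\epsilon+o(1)$, the bound $V_G\ge e^{-CN}$ implies that the atoms giving isolated domains have $Q$-mass at least $\frac12e^{-\epsilon N}V_G$. Dividing by (8), we obtain
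$$
e^{N{\cal N}_I}\ge\tfrac12\,e^{-2\epsilon N}\Big(\frac K{\ln K}\Big)^NV_G .
$$
Since $\epsilon$ is arbitrary, this proves (ii) and completes the proof of the Theorem.

## VII. Conclusion

For Gaussian patterns at a fixed load, and as long as $\frac1N\ln V_G$ is bounded, the solution space of a large tree committee machine has $(K/\ln K)^NV_G$ connected components, to exponential accuracy. The condition on $V_G$ always holds with a teacher. For random outputs we have verified it only below a small absolute load, which we have not tried to optimize.

The entropy of the internal representations of [1,2] thus has a topological meaning at leading order, with a deficit $\ln\ln K$. The deficit arises because about $2N/\ln K$ patterns, each won by one vote, suffice to lock all $N$ weights.

The isolated domains we construct are extremely small, and our count does not describe how the volume is shared among components. Binary patterns, loads that grow with $K$, and the higher Betti numbers of $\cal V$ are not covered by the present proof.

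## References

[1] R. Monasson, R. Zecchina, *Phys. Rev. Lett.* **75**, 2432 (1995).

[2] R. Monasson, R. Zecchina, *Learning and generalization theories of large committee-machines*, arXiv:cond-mat/9601122.

[3] R. Monasson, D. O'Kane, *Europhys. Lett.* **27**, 85 (1994).

[4] E. Gardner, *J. Phys. A* **21**, 257 (1988).

[5] T. M. Cover, *IEEE Trans. Electron. Comput.* **14**, 326 (1965); G. J. Mitchison, R. M. Durbin, *Biol. Cybern.* **60**, 345 (1989).

[6] B. L. Annesi, C. Lauditi, C. Lucibello, E. M. Malatesta, G. Perugini, F. Pittorino, L. Saglietti, *Phys. Rev. Lett.* **131**, 227301 (2023).

[7] A. Zambon, E. M. Malatesta, G. Tiana, R. Zecchina, arXiv:2503.08266.

[8] R. Kuditipudi et al., arXiv:1906.06247; Q. Nguyen, arXiv:2101.08576.

[9] M. Nurisso, P. Leroy, F. Vaccarino, arXiv:2410.14837.

[10] J. Milnor, *Proc. Amer. Math. Soc.* **15**, 275 (1964).

[11] K. L. Clarkson, *Discrete Comput. Geom.* **10**, 427 (1993); see also E. Welzl, *Discrete Comput. Geom.* **25**, 351 (2001).

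[12] M. Talagrand, *Random Struct. Algorithms* **15**, 436 (1999); C. Xu, *Ann. Probab.* **49**, 2399 (2021); S. Nakajima, N. Sun, *Sharp threshold sequence and universality for Ising perceptron models*, Proc. SODA (2023).

[13] T. Austin, *Publ. Math. IHÉS* **128**, 1 (2018); R. Eldan, *Probab. Theory Relat. Fields* **176**, 737 (2020).

[14] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, Providence, 2001).

[15] V. Strassen, *Ann. Math. Statist.* **36**, 423 (1965).
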